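# Sum Pooling Is Universal for Multi-Instance Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-instance concept labels a bag positive when one of its elements is positive. Such a concept is known to be separable by a sum over the bag exactly when the underlying concept is separable. We determine what becomes of this equivalence when separability is replaced by polynomial-time learnability. For every concept class, bags with arbitrarily dependent elements can be learned efficiently if and only if single instances can be learned *reliably*, that is, under arbitrary one-sided label noise. Sufficiency was known; we prove necessity. The proof converts any bag learner into one that adds up a score over the bag, and into one that flags the positive elements. It follows that learning DNF is equivalent to reliably learning one conjunction, and that learning intersections of halfspaces is equivalent to reliably learning one halfspace. We also show that an efficient multi-instance learner for boxes would give an approximation scheme for their agnostic learning, and that learning bags labelled by a count threshold is equivalent to agnostic learning.

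## 1. Introduction

In a multi-instance (MI) problem each example is a bag of instances, and the label only tells whether the bag has a positive element (Dietterich et al., 1997). Gärtner, Flach, Kowalczyk and Smola (2002) treated such problems by summing a power of an instance kernel over the elements of two bags. They proved that this sum separates an MI concept exactly when the instance kernel separates the underlying concept. They also conjectured that it would be better to weight the elements by estimates of their labels.

Separability says nothing about the cost of learning, and the obvious computational version of their theorem is believed to be false. Boxes are easy to learn from instances, but learning them from bags is at least as hard as learning DNF (Auer et al., 1998). Two questions remain. Which property of a concept class decides whether its MI concepts can be learned efficiently? And is anything lost by summing, compared with methods that let the elements of a bag interact (Zhou et al., 2009; Ilse et al., 2018)?

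Our main result, Theorem 4.5, answers both questions for every concept class. The deciding property is reliable learnability, and nothing is lost by summing. A learner that handles bags of size $M$ from $N$ examples, with hypotheses of any form, yields a sum-pooling learner for bags of size $M/\ln(12N)$, at a polynomial cost in time.

Section 2 defines the learning models and reviews earlier work. Section 3 develops the tools for passing from bags to instances. Section 4 proves the characterization. Section 5 treats boxes, the concept class of the drug activity problem, and Section 6 treats bags labelled by a count. We end with the limits of the results.

## 2. The Multi-Instance Setting

For each size parameter $n$ we have an instance space $\mathcal X$ and a class $\mathcal C$ of concepts $c:\mathcal X\to\{0,1\}$. Instances have size polynomial in $n$. A bag $X$ is a nonempty finite multiset of instances, given as a list. Labels are $\pm1$, and the MI concept of $c$ labels $X$ positive if and only if $c(x)=1$ for some $x\in X$.

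For a distribution $P$ and a function $f$ on $\mathcal X$ we write

$$Pf=\mathbb E_{x\sim P}f(x),\qquad \bar f(X)=\frac1{|X|}\sum_{x\in X}f(x).$$

Running times include the time needed to evaluate the hypothesis. Algorithms are cut off at their time bounds, so they return some function on every input.

**Definition 2.1** *The class $\mathcal C$ is* MI-learnable *if there is an algorithm with the following property. For every $c\in\mathcal C$ and every distribution on bags of size at most $m$, labelled by the MI concept of $c$, it returns with probability at least $1-\delta$ a bag classifier of error at most $\varepsilon$, in time polynomial in $n,m,1/\varepsilon,1/\delta$.*

The elements of a bag may be dependent, and the classifier may have any form.

We compare this model with two models for single instances. In both, the labelled examples $(x,y)$ have an arbitrary distribution. For $h:\mathcal X\to\{0,1\}$ put

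$$\mathrm{fp}(h)=\Pr[h(x)=1,\,y=-1],\qquad \mathrm{fn}(h)=\Pr[h(x)=0,\,y=1],$$

and let $\mathrm{err}(h)=\mathrm{fp}(h)+\mathrm{fn}(h)$.

**Definition 2.2** *The class $\mathcal C$ is* reliably learnable *if an algorithm running in time polynomial in $n,1/\varepsilon,1/\delta$ returns, with probability at least $1-\delta$, an $h$ such that*

$$\mathrm{fp}(h)\le\varepsilon,\qquad \mathrm{fn}(h)\le \mathrm{fn}(c)+\varepsilon\ \text{ for all }c\in\mathcal C\text{ with }\mathrm{fp}(c)=0 .$$

*It is* agnostically learnable *if such an algorithm achieves $\mathrm{err}(h)\le\mathrm{err}(c)+\varepsilon$ for all $c\in\mathcal C$.*

The first is the positive reliable model of Kalai, Kanade and Mansour (2012). The second is due to Kearns et al. (1994).

Earlier results on the cost of MI learning are of two kinds. The first kind gives sufficient conditions. When all instances of all bags are drawn independently from one distribution, tolerance of random one-sided noise suffices (Blum & Kalai, 1998). For arbitrary bags, Sabato and Tishby (2012) obtained an MI learner by boosting an instance learner that handles one-sided error. Theirs is the closest earlier result, and the implication from reliable learning to MI learning is in essence theirs.

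The second kind shows hardness for particular classes. A learner for DNF can be built from an MI learner for boxes (Auer et al., 1998), from a reliable learner for conjunctions (Kalai et al., 2012), or from an agnostic learner for conjunctions (Kearns et al., 1994). I know of no earlier condition that is necessary and sufficient for every class.

Related equivalences are known for distribution shift. Kalai and Kanade (2021) connected reliable learning to learning with abstention under covariate shift. Klivans et al. (2026) proved coarse and fine-grained models of learning under shift equivalent.

## 3. From Bags to Instances

The methods of this section have known sources. Slices come from the hybrid argument (Goldwasser & Micali, 1984), which Vadhan (2017) and Kothari and Livni (2018) used to turn refutation into learning. The reweighting scheme is a form of agnostic boosting (Kalai & Kanade, 2009; Feldman, 2010). We prove the versions that we need.

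### 3.1 Slices

Let $H$ be a function of $M$ instances. A *slice* of $H$ is a function

$$f(x)=H(z_1,\dots,z_{i-1},x,z_{i+1},\dots,z_M).$$

Given distributions $P$ and $Q$, a *random slice* has $i$ uniform in $\{1,\dots,M\}$. The $z_j$ are independent, with law $P$ for $j<i$ and law $Q$ for $j>i$.

**Lemma 3.1** *A random slice satisfies $\mathbb E[Pf-Qf]=(P^MH-Q^MH)/M$. If $H$ takes values in $\{0,1\}$ and $P^MH-Q^MH\ge\beta>0$, then $Pf-Qf\ge\beta/(2M)$ with probability at least $\beta/(2M)$.*

**Proof:** For fixed $i$ the mean of $Pf-Qf$ is

$$(P^i\times Q^{M-i})H-(P^{i-1}\times Q^{M-i+1})H.$$

These differences telescope. For the second claim, $Pf-Qf\le1$, so its mean is at most $\beta/(2M)+\Pr[Pf-Qf\ge\beta/(2M)]$. $\square$

Slices already show why summing should suffice for kernel methods. Write $Z+x$ for the bag $Z$ with $x$ added.

**Proposition 3.2** *Let $\mathcal X$ be finite, and let $K$ be a kernel on bags of size $M$ whose feature map satisfies $\|\Phi\|\le1$. Suppose that for a unit vector $w$ the function $F=\langle w,\Phi\rangle$ is at least $\mu$ on the positive bags of $c$ and at most $-\mu$ on the negative ones, where $0<\mu\le1$. Let $m\le M/\ln(2/\mu)$. Then for some distribution on bags $Z$ of size $M-1$, the averaged set kernel*

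$$\frac1{|X||X'|}\sum_{x\in X,\,x'\in X'}\kappa(x,x'),\qquad \kappa(x,x')=\mathbb E_Z\,K(Z+x,Z+x'),$$

*separates the positive from the negative bags of size at most $m$ with margin $\mu/(2M)$.*

**Proof:** We may assume that $c$ is not constant. Consider the pairs $(P,Q)$ with $Pc\ge1/m$ and $Qc=0$. For each of them $Q^MF\le-\mu$ and $P^MF\ge\mu-2e^{-M/m}\ge0$. By Lemma 3.1 some slice $f=F(Z+\cdot)$ has $Pf-Qf\ge\mu/M$.

These pairs form a compact convex set. By the minimax theorem, a single mixture $g=\mathbb E_ZF(Z+\cdot)$ has $Pg-Qg\ge\mu/M$ for all of them. Take $P$ uniform on a positive bag and $Q$ uniform on a negative bag. The values of $\bar g$ on the two bags then differ by at least $\mu/M$.

Finally, $g(x)$ is the inner product of the constant vector $(w)_Z$ with $(\Phi(Z+x))_Z$. So $g$ has norm at most $1$ in the feature space of $\kappa$. $\square$

The analogue for polynomials relates the threshold degree of a disjunction to one-sided approximation (Bun & Thaler, 2015; Sherstov, 2014). The distribution of $Z$ depends on $c$, so it has to be found from the labels. The rest of this section does that, for learners that need not use kernels.

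### 3.2 Distinguishers

**Definition 3.3** *Let $\Pi$ be a set of pairs $(P,Q)$ of distributions on $\mathcal X$. A* distinguisher *for $\Pi$ of cost $S\ge1$ draws samples from $P$ and $Q$, runs in time $S$, and returns a function $f:\mathcal X\to\{0,1\}$. Whenever $(P,Q)\in\Pi$, it achieves $Pf-Qf\ge1/S$ with probability at least $1/S$.*

A distinguisher can be amplified. Run it $\lceil S\ln(2/\delta)\rceil$ times, estimate each gap $Pf-Qf$ to within $1/(4S)$, and accept any function whose estimate is at least $3/(4S)$. Except with probability $\delta$, this either yields a gap of at least $1/(2S)$ or correctly reports that $(P,Q)\notin\Pi$.

We use two sets of pairs:

$$\Pi_\rho=\{(P,Q): Qc=0\text{ and }Pc\ge\rho\text{ for some }c\in\mathcal C\},$$

$$\Gamma_\alpha=\{(P,Q): Pc-Qc\ge\alpha\text{ for some }c\in\mathcal C\}.$$

**Lemma 3.4** *A reliable learner gives distinguishers for $\Pi_\rho$ of cost $\mathrm{poly}(n,1/\rho)$. An agnostic learner gives distinguishers for $\Gamma_\alpha$ of cost $\mathrm{poly}(n,1/\alpha)$.*

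**Proof:** Toss a fair coin $y$, and draw $x$ from $P$ if $y=1$ and from $Q$ otherwise. Then $\mathrm{fp}(h)=Qh/2$ and $\mathrm{fn}(h)=(1-Ph)/2$. A reliable learner with $\varepsilon=\rho/8$ achieves $Qh\le\rho/4$ and $Ph\ge3\rho/4$. An agnostic learner with $\varepsilon=\alpha/4$ achieves $Ph-Qh\ge\alpha/2$. In both cases take $\delta=1/2$. $\square$

### 3.3 Weights

Fix any distribution of labelled bags $(X,y)$ of size at most $m$, and a number $\lambda\in(0,1]$. Put $\lambda_1=\lambda$ and $\lambda_{-1}=1$. A score $g:\mathcal X\to\mathbb R$ gives each example the weight

$$w(X,y)=\lambda_y\,a\big(y\bar g(X)\big),\qquad a(t)=\min\{1,\max\{0,1-t\}\}.$$

An example with $y\bar g(X)\le0$ has the full weight $\lambda_y$.

Let $p=\mathbb E[w\,1_{y=1}]$ and $q=\mathbb E[w\,1_{y=-1}]$. Let $P_g$ be the law of a uniformly random element of a positive bag, where the bag is drawn from the distribution reweighted by $w$. Define $Q_g$ in the same way from the negative bags. Then

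$$\Delta(f):=\mathbb E[w\,y\,\bar f(X)]=p\,P_gf-q\,Q_gf, \tag{1}$$

where a term of mass zero is omitted. Let $\sigma_g(x)=1$ if $g(x)>0$, and $\sigma_g(x)=-1$ otherwise.

**Lemma 3.5** *Suppose $\Pi$ has a distinguisher of cost $S$, and let $0<\eta<1$. In time $\mathrm{poly}(n,m,S,1/\eta,\log(1/\delta))$ one can find, with probability at least $1-\delta$, a score $g$ such that*

1. *$|p-q|\le\eta$ and $|\Delta(\sigma_g)|\le\eta$;*
2. *either $p\le\eta$ or $(P_g,Q_g)\notin\Pi$.*

**Proof:** Put $\tau=\eta/(16S)$, $A(t)=\int_t^\infty a(s)\,ds$, and

$$\Psi(g)=\mathbb E\big[\lambda_yA(y\bar g(X))\big].$$

We have $\Psi\ge0$ and $\Psi(0)\le1/2$. The derivative $A'=-a$ is $1$-Lipschitz, so for $|f|\le1$,

$$\Psi(g+\tau f)\le\Psi(g)-\tau\Delta(f)+\tau^2/2 .$$

Starting from $g=0$, we can therefore make at most $\tau^{-2}$ updates $g\leftarrow g+\tau f$ with $\Delta(f)\ge\tau$.

In each round, estimate $\Delta(1)=p-q$, $\Delta(\sigma_g)$ and $p$ to within $\tau$. If one of the first two estimates has absolute value at least $2\tau$, update with the corresponding function among $\pm1,\pm\sigma_g$. Otherwise both true values are at most $3\tau$ in absolute value, so condition 1 holds.

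In that case, stop if the estimate of $p$ is at most $\eta-\tau$, since then $p\le\eta$. If it is larger, then $p\ge\eta-2\tau\ge\eta/2$ and $q\ge\eta-5\tau\ge\eta/2$. Hence $P_g$ and $Q_g$ can be sampled efficiently by rejection. Call the amplified distinguisher on them. If it reports $(P_g,Q_g)\notin\Pi$, stop. Otherwise it returns an $f$ for which (1) gives

$$\Delta(f)\ge p\,(P_gf-Q_gf)-|p-q|\ge\frac{\eta}{4S}-3\tau=\tau,$$

and we update with $f$.

To evaluate $g(x)$, replay the updates while keeping the running sum. This takes polynomial time. Give each round failure probability $\delta/(1+\tau^{-2})$ and apply a union bound. $\square$

**Lemma 3.6** *Apply Lemma 3.5 to labelled single instances, with $\lambda=1$ and $\Pi=\Gamma_\alpha$, where $\alpha\le1$. Then $h=1_{g>0}$ satisfies*

$$(1-\alpha)\,\mathrm{err}(h)\le\mathrm{err}(c)+3\eta\qquad\text{for all }c\in\mathcal C.$$

**Proof:** Misclassified examples have weight $1$, so $\Delta(\sigma_g)=p+q-2\,\mathrm{err}(h)$. By condition 1, $p\le\mathrm{err}(h)+\eta$.

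On correctly classified examples $y(2c-1-\sigma_g)\le0$ and $w\le1$. Therefore

$$2\big(\mathrm{err}(h)-\mathrm{err}(c)\big)=\mathbb E[y(2c-1-\sigma_g)]\le\Delta(2c-1-\sigma_g)\le2\Delta(c)+2\eta .$$

In both cases of condition 2, (1) gives $\Delta(c)\le\alpha p+\eta$. Combining the three bounds proves the claim. $\square$

## 4. Learning MI Problems

We now show that a very modest bag learner is enough to build a distinguisher.

**Definition 4.1** *Let $Qc=0$ and $Pc>0$. The* plain distribution *of $(c,P,Q)$ on bags of size $M$ has a fair coin as its label. A negative bag is drawn from $Q^M$. A positive bag is drawn from $P^M$, conditioned on containing a positive element.*

*An* $(M,N,T)$-learner *uses $N$ examples and time $T\ge\max\{NM,n\}$. On every plain distribution with $c\in\mathcal C$, it returns with probability at least $2/3$ a bag classifier of error at most $1/4$.*

Unlike in the model of Blum and Kalai (1998), $P$ and $Q$ need not be related.

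**Lemma 4.2** *An $(M,N,T)$-learner gives a distinguisher of cost $O(T)$ for $\Pi_\rho$, for every $\rho\ge\ln(12N)/M$.*

**Proof:** Make $N$ examples by tossing a fair coin and drawing a bag from $P^M$ or $Q^M$ accordingly. Run the learner on them, view its classifier as a function $H$ with values in $\{0,1\}$, and return a random slice of $H$.

Suppose $Qc=0$ and $Pc\ge\rho$. A bag from $P^M$ has no positive element with probability at most $e^{-\rho M}\le1/(12N)$. So our sample is within total variation distance $1/12$ of a sample from the plain distribution of $(c,P,Q)$.

Hence, with probability at least $2/3-1/12>1/2$, the function $H$ has error at most $1/4$ on that plain distribution. Its mean on positive bags then exceeds its mean on negative bags by at least $1/2$. Removing the conditioning gives

$$P^MH-Q^MH\ge\tfrac12-\tfrac1{12}>\tfrac13 .$$

By Lemma 3.1, the slice has $Pf-Qf\ge1/(6M)$ with overall probability at least $1/(12M)$. $\square$

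Packing many draws into one example, so that its label is almost surely right, was used for random constraints by Daniely and Shalev-Shwartz (2016).

The next two lemmas lead back from instances to bags. Both algorithms run in time $\mathrm{poly}(n,m,S,1/\varepsilon,\log(1/\delta))$ and succeed with probability at least $1-\delta$.

**Lemma 4.3 (Sum pooling)** *Suppose $\Pi_{1/m}$ has a distinguisher of cost $S$. Consider any distribution on bags of size at most $m$, labelled by the MI concept of some $c\in\mathcal C$. One can find a score $g$ such that, outside a set of bags of probability $\varepsilon$,*

$$\sum_{x\in X}g(x)>0\ \text{ for positive }X,\qquad \max_{x\in X}g(x)<0\ \text{ for negative }X. \tag{2}$$

**Proof:** Keep the positive bags, and replace each negative bag by one uniformly random element of it. Apply Lemma 3.5 with $\lambda=1$ and $\eta=\varepsilon/(3m)$.

For every $g$ with $p,q>0$ we have $Q_gc=0$ and $P_gc\ge1/m$, so $(P_g,Q_g)\in\Pi_{1/m}$. The returned score must therefore have $p\le\eta$ and $q\le2\eta$.

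The positive bags with $\bar g(X)\le0$ have probability at most $p$. Each element of a bag is chosen with probability at least $1/m$, so the negative bags that violate (2) have probability at most $mq$. Finally $p+mq\le\varepsilon$. $\square$

By (2), the sum, the average and the maximum of $g$ all have the correct sign.

**Lemma 4.4 (Flagging)** *Suppose $\Pi_{\varepsilon/m}$ has a distinguisher of cost $S$. Consider any distribution on arbitrarily labelled bags of size at most $m$. One can find $h:\mathcal X\to\{0,1\}$ such that*

$$\Pr[\,y=-1\text{ and }h(x)=1\text{ for some }x\in X\,]\le\varepsilon \tag{3}$$

*and, simultaneously for all $c\in\mathcal C$ that vanish almost surely on the elements of negative bags,*

$$\Pr[\,c(x)=1\text{ and }h(x)=0\text{ for some }x\in X\,]\le\varepsilon. \tag{4}$$

**Proof:** Replace every bag by a uniformly random element $x$, and keep its label. It suffices to bound the two events for this single element by $\rho=\varepsilon/m$. Apply Lemma 3.5 with $\lambda=\rho/2$ and $\eta=\lambda^2$, and put $h=1_{g>0}$.

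Since $p\le\lambda$, we have

$$\Pr[y=-1,\ h(x)=1]\le q\le\lambda+\eta\le\rho .$$

Now let $c$ vanish on negative bags. An example with $c(x)=1$ and $h(x)=0$ is almost surely positive and has weight $\lambda$. So

$$\lambda\Pr[c(x)=1,\ h(x)=0]\le p\,P_gc .$$

If $p\le\eta$, the right side is at most $\lambda^2$. Otherwise $(P_g,Q_g)\notin\Pi_\rho$. Since $Q_gc=0$, this forces $P_gc<\rho$, and the right side is at most $\lambda\rho$. In both cases the probability is at most $\rho$. $\square$

So $h$ flags the positive elements and leaves negative bags unflagged. In general one cannot ask for $h\approx c$, because two instances that always occur together receive the same evidence.

**Theorem 4.5** *For every concept class $\mathcal C$ the following are equivalent.*

- *(a) $\mathcal C$ is MI-learnable.*
- *(b) One algorithm is, for every $M$, an $(M,N,T)$-learner with $T=\mathrm{poly}(n,M)$.*
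- *(c) $\mathcal C$ is reliably learnable.*
- *(d) Scores as in Lemma 4.3 can be learned in polynomial time.*
- *(e) Flags as in Lemma 4.4 can be learned in polynomial time.*
- *(f) $\Pi_\rho$ has distinguishers of cost $\mathrm{poly}(n,1/\rho)$.*

*Moreover, a single $(M,N,T)$-learner yields scores satisfying (2) for all bag sizes $m\le M/\ln(12N)$ and every $\varepsilon$, in time $\mathrm{poly}(T,1/\varepsilon,\log(1/\delta))$.*

**Proof:** Statement (b) is a special case of (a). Under (b), $N$ is polynomial in $n$ and $M$, so some $M=\mathrm{poly}(n,1/\rho)$ satisfies $M\rho\ge\ln(12N)$. Lemma 4.2 then gives (f). Lemma 4.3 leads from (f) to (d), and (d) implies (a).

Lemma 4.4 leads from (f) to (e). For $m=1$, (3) says $\mathrm{fp}(h)\le\varepsilon$, and (4) gives $\mathrm{fn}(h)\le\mathrm{fn}(c)+\varepsilon$ whenever $\mathrm{fp}(c)=0$. So (e) implies (c). Lemma 3.4 leads from (c) to (f).

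The last claim combines Lemmas 4.2 and 4.3. $\square$

The equivalence of (a) and (b) says that arbitrary dependence within bags makes learning no harder than it is for plain distributions. Statement (e) bears on the conjecture of Gärtner et al. (2002). Weight each element by its estimated label $h(x)$. Outside an event of probability $2\varepsilon$, the total weight is $0$ on negative bags and at least $1$ on positive ones. Such weights can be learned efficiently whenever the class can be learned efficiently from bags at all.

The next example shows, under a hardness assumption, that the logarithm in Lemma 4.2 is needed.

**Example 4.1** *Let $\mathbb F$ be a prime field with between $2^n$ and $2^{n+1}$ elements. Instances are pairs $(a,b)\in\mathbb F^n\times\mathbb F$, and $c_s(a,b)=1$ if and only if $\langle a,s\rangle=b$.*

*As in Arora and Ge (2011), associate with a bag the polynomial $\prod_i(\langle a_i,z\rangle-b_i)$ in $z$. It lies in a space of dimension $D=\binom{n+M}{M}$, and it vanishes at $s$ exactly when the bag is positive. Predict positive when it lies in the span of the polynomials of the positive training bags. This rule never errs on a negative bag. Among $N+1$ polynomials at most $D$ lie outside the span of the others, so the expected error is at most $D/(N+1)$. By Markov's inequality, $N=12D$ gives an $(M,N,\mathrm{poly}(N))$-learner. For $n=LM$ with $L\ge2$ we have $\ln N=O(M\ln L)$.*

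*Now let $Q$ be uniform. Let $P$ have uniform $a$, with $b=\langle a,s\rangle$ half of the time and $b$ uniform otherwise. Assume that telling $P$ from $Q$ takes time $2^{\Omega(n)}$. Since $Qc_s\le2^{-n}$, a distinguisher for $\Pi_{1/2}$ of cost $S\le2^{n/3}$ would tell them apart in time $\mathrm{poly}(S)$. Hence $S\ge2^{\Omega(n)}\ge N^{\Omega(L/\ln L)}$. As $L$ may grow arbitrarily slowly, a bag size of order $\ln N$ is necessary in Lemma 4.2, even for $\rho=1/2$.*

A molecule may be active through any of several binding modes. One mode is already as hard to learn as many.

**Corollary 4.6** *If $\mathcal C$ is MI-learnable, then so is the class of unions of $s$ concepts from $\mathcal C$, in time polynomial in $s$ as well.*

**Proof:** Each of the $s$ concepts vanishes on the negative bags. Use (e) with accuracy $\varepsilon/(s+1)$, and predict positive when some element is flagged. By (3) and (4) the error is at most $\varepsilon$. $\square$

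Below, PAC learning is distribution-free, allows any efficiently computable hypothesis, and takes time polynomial in the dimension and in the number of terms, boxes or halfspaces.

**Corollary 4.7** *The following are equivalent: halfspaces are MI-learnable; halfspaces are reliably learnable; intersections of halfspaces are PAC learnable.*

**Proof:** The first two are equivalent by Theorem 4.5. Exchanging the labels turns intersections into unions, so they imply the third by Corollary 4.6 with $m=1$.

Conversely, fill each bag to size $m$ by repeating an element, and concatenate its elements. The MI concept becomes a union of $m$ halfspaces in $\mathbb R^{nm}$. $\square$

## 5. Learning Ray Concepts

In the drug activity problem an instance lists distances along $n$ rays, and a concept confines each distance to an interval. The concepts are thus boxes in $\mathbb R^n$. We first reduce boxes to monotone conjunctions.

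**Lemma 5.1** *A distinguisher for $\Pi_{\rho/2}$ over monotone conjunctions of $2n\lceil8n/\rho\rceil$ variables gives, at polynomial cost, a distinguisher for $\Pi_\rho$ over boxes in $\mathbb R^n$. The same holds with $\Gamma$ in place of $\Pi$.*

**Proof:** Draw $\ell=\lceil8n/\rho\rceil$ points $z$ from $P$. Encode an instance $x$ by the $2n\ell$ bits $[x_j\ge z_j]$ and $[x_j\le z_j]$.

Let the box $B$ witness that $(P,Q)$ belongs to $\Pi_\rho$ or $\Gamma_\rho$. Let $B'\subseteq B$ be the smallest box containing the sample points that lie in $B$. Among $\ell+1$ points, at most $2n$ lie in $B$ but outside the box so formed from the others. Hence

$$\mathbb E\,P(B\setminus B')\le\frac{2n}{\ell+1}\le\frac\rho4 .$$

With probability at least $1/2$ we therefore have $P(B')\ge P(B)-\rho/2>0$, and always $Q(B')\le Q(B)$. A nonempty $B'$ is a monotone conjunction of the bits. So the given distinguisher applies to the encoded distributions. $\square$

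**Theorem 5.2** *The following are equivalent.*

- *(a) Boxes in $\mathbb R^n$ are MI-learnable.*
- *(b) Unions of boxes in $\mathbb R^n$ are PAC learnable.*
- *(c) DNF formulas are PAC learnable.*
- *(d) Conjunctions are MI-learnable.*
- *(e) Conjunctions are reliably learnable.*

**Proof:** Corollary 4.6 with $m=1$ leads from (a) to (b), and (c) is a special case of (b). After concatenating a bag as in Corollary 4.7, the MI concept of a conjunction is a DNF with $m$ terms. So (c) implies (d).

By Theorem 4.5, (d) and (e) are equivalent, and both give distinguishers for $\Pi_\rho$ over conjunctions. Lemma 5.1 transfers these to boxes, and Theorem 4.5 gives (a). $\square$

For boxes we can go further and allow noise on both sides. We amplify a constant gap until the positive rate under $Q$ is too small for the distinguisher to notice. Amplification by alternating AND and OR goes back at least to Valiant (1984). Rewriting a short disjunction of terms as one conjunction is due to Pitt and Valiant (1988).

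**Lemma 5.3** *Suppose that for a constant $b\ge1$, monotone conjunctions of $n\ge2$ variables have distinguishers for $\Pi_\rho$ of cost $(n/\rho)^b$. Then for $\alpha\le1/2$ they have distinguishers for $\Gamma_\alpha$ of cost $(n/\alpha)^{O(1/\alpha)}$.*

**Proof:** Let $c(x)=\bigwedge_{j\in J}x_j$ satisfy $Pc-Qc\ge\alpha$. Put $u=1-Qc$ and $v=1-Pc$. Then $u\ge\alpha$ and $v\le(1-\alpha)u$. With $k=\lceil\ln(16b)/\alpha\rceil$ we get

$$v^k\le u^k/(16b).$$

Choose $R\ge1$ with

$$e^{R/2}\ge2\big(2R\,(n/\alpha)^k\big)^{2b}. \tag{5}$$

A value $R=O(k\ln(n/\alpha))$ suffices. Pick $t$ uniformly among the powers of two between $1$ and $2R\alpha^{-k}$. There are $O(R)$ of them, and one satisfies $R\le tu^k\le2R$. Assume that we picked such a one.

For any $k$ instances, distributivity gives

$$c(x^1)\vee\dots\vee c(x^k)=\bigwedge_{j_1,\dots,j_k\in J}\big(x^1_{j_1}\vee\dots\vee x^k_{j_k}\big).$$

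Encode $t$ groups of $k$ instances by the values of all $n^k$ such clauses in each group, with the indices ranging over $\{1,\dots,n\}$. This encoding has $n'=tn^k$ bits and does not depend on $c$. The event that every group has a positive element is a monotone conjunction $c'$ of these bits.

Let $P'$ and $Q'$ be the encodings of $P^{tk}$ and $Q^{tk}$. Since $1-z\ge e^{-2z}$ for $0\le z\le1/2$,

$$P'c'=(1-v^k)^t\ge e^{-R/(4b)}=:\rho,\qquad Q'c'=(1-u^k)^t\le e^{-R}.$$

The distinguisher for $\Pi_\rho$ on $n'$ variables has cost $S=(n')^be^{R/4}$. By (5), $e^{-R}\le1/(2S^2)$.

Let $Q''$ be $Q'$ conditioned on $c'=0$. Then $(P',Q'')\in\Pi_\rho$, and $Q''$ is within total variation distance $1/(2S^2)$ of $Q'$. The distinguisher makes at most $S$ draws, so its runs on $(P',Q')$ and on $(P',Q'')$ are within distance $1/(2S)$.

Run it on $(P',Q')$. With probability at least $1/(2S)$ it returns an $f'$ with $P'f'-Q''f'\ge1/S$, and therefore $P'f'-Q'f'\ge1/(2S)$.

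Composed with the encoding, $f'$ is a function $H$ of $tk$ instances with $P^{tk}H-Q^{tk}H\ge1/(2S)$. Return a random slice of $H$. By Lemma 3.1 the resulting distinguisher has cost $e^{O(R)}=(n/\alpha)^{O(1/\alpha)}$. $\square$

**Theorem 5.4** *Suppose the statements of Theorem 5.2 hold, and let $0<\alpha\le1/2$. From arbitrarily labelled points of $\mathbb R^n$ one can find, with probability at least $1-\delta$, a classifier $h$ with*

$$\mathrm{err}(h)\le(1+\alpha)\inf_{B\text{ a box}}\mathrm{err}(B)+\varepsilon,$$

*in time $(n/\alpha)^{O(1/\alpha)}\,\mathrm{poly}(1/\varepsilon,\log(1/\delta))$.*

**Proof:** Theorem 4.5 supplies the hypothesis of Lemma 5.3. That lemma and Lemma 5.1 give a distinguisher for $\Gamma_{\alpha/2}$ over boxes, of cost $(n/\alpha)^{O(1/\alpha)}$. Apply Lemma 3.6 with $\alpha/2$ and $\eta=\varepsilon/6$, and use $1/(1-\alpha/2)\le1+\alpha$. $\square$

This is a partial converse to the reduction of Kearns et al. (1994). Agnostic learning of conjunctions implies learning DNF, and learning DNF implies agnostic learning of conjunctions within every constant factor above $1$. For comparison, the unconditional polynomial-time algorithm of Awasthi et al. (2010) achieves a factor of roughly $n^{1/3}$.

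## 6. Counting Concepts

A common variant of the MI assumption labels a bag positive when it has at least $r$ positive elements (Weidmann et al., 2003). We take bags of a common size $m$, with both $c$ and $r$ unknown, and define learnability as in Definition 2.1.

**Theorem 6.1** *The counting concepts of $\mathcal C$ are learnable if and only if $\mathcal C$ is agnostically learnable. In that case they are learnable with classifiers of the form $\sum_{x\in X}g(x)>0$.*

**Proof:** Suppose $\mathcal C$ is agnostically learnable. Apply Lemma 3.5 to the bags with $\lambda=1$, $\eta=\varepsilon/3$, and the distinguisher for $\Gamma_{1/m}$ from Lemma 3.4. Whenever $p,q>0$ we have $P_gc\ge r/m$ and $Q_gc\le(r-1)/m$, so $(P_g,Q_g)\in\Gamma_{1/m}$. The returned score therefore has error at most $p+q\le\varepsilon$.

Conversely, suppose a learner for counting concepts reaches error $1/4$ with probability $2/3$ from $N=\mathrm{poly}(n,M)$ bags of size $M$. Choose $M=\mathrm{poly}(n,1/\alpha)$ with $e^{-M\alpha^2/2}\le1/(12N)$, and make examples as in Lemma 4.2.

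Let $Pc-Qc\ge\alpha$, and put $r=\lceil M(Pc+Qc)/2\rceil$. By Hoeffding's inequality, the coin disagrees with the counting concept of $(c,r)$ with probability at most $1/(12N)$ per example. So with probability more than $1/2$, the learner returns an $H$ that predicts the coin with error at most $1/4+1/12=1/3$. This means $P^MH-Q^MH\ge1/3$.

By Lemma 3.1, returning a random slice of $H$ is a distinguisher for $\Gamma_\alpha$ of polynomial cost. Lemma 3.6 with $\alpha=\varepsilon/2$ and $\eta=\varepsilon/6$ gives an agnostic learner. $\square$

**Example 6.1** *Consider two-layer threshold networks that fire when at least $r$ of $s$ halfspaces $c_1,\dots,c_s$ do. They are PAC learnable if and only if a single halfspace is agnostically learnable.*

*Indeed, concatenation turns a counting concept of a halfspace into such a network, and Theorem 6.1 gives one direction. For the other, every reweighting of the network's examples has $\sum_j(P_gc_j-Q_gc_j)\ge1$. So $(P_g,Q_g)\in\Gamma_{1/s}$, and Lemmas 3.4 and 3.5 give error at most $3\eta$.*

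## 7. Conclusions and Future Work

We identified the instance-level problem behind MI learning. Noise-free bags labelled by the presence of a positive element are as hard as instances with arbitrary one-sided noise. Noise-free bags labelled by a count threshold are as hard as instances with arbitrary two-sided noise. In both cases, summing a learned score over the bag is as powerful as any polynomial-time method.

These results are reductions, and their polynomial overheads are too large for direct use. They give no efficient algorithm for boxes or halfspaces, and none is expected (Daniely & Shalev-Shwartz, 2016; Tiegel, 2024). They do let algorithms and hardness proofs pass in both directions between the models.

Two questions remain open. The first is whether the approximation scheme of Theorem 5.4 can be made polynomial in $1/\alpha$, which would make learning DNF fully equivalent to agnostic learning of conjunctions. The second concerns bags smaller than the logarithm of the sample size. Example 4.1 indicates that reliable learning no longer describes them, and we do not know what does.
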